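# How Little Does It Take to Certify a Leaderboard?

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaderboard claim can be certified by stopping once every score vector that contradicts it has lost enough Bradley–Terry likelihood. The main theorem of *How Many Votes Make a Valid Leaderboard?* says that, with a log-determinant boundary, this rule certifies a false claim with probability at most $\delta$ under any sampling rule. Existing proofs combine a martingale maximal inequality with a Laplace or variational estimate. We give a self-contained proof from two facts: disjoint events have total probability at most one, and a convex function satisfies $G(z)+G(-z)\ge 2G(0)$. The determinant enters as a Jacobian, and no integral is evaluated. The boundary is unchanged, and the guarantee holds simultaneously over claims, times and fitted vectors. The printed theorem also asserts termination under every sampling rule. That clause is false, and we prove it under exploration and separation conditions. A three-model example shows that the accompanying sample-complexity bound is also false as stated.

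## 1 Introduction

A platform that ranks models by pairwise votes chooses its comparisons adaptively and inspects the results continually. Any error guarantee must survive both practices. Anonymous (2026), which we call the *source paper*, obtains one under the model of Bradley and Terry (1952). Its Theorem 3.2, proved there as Theorem F.6, bounds the probability of false certification by $\delta$. The same boundary is used for top-$k$ identification by Goldberger and Rudi (2026).

The arguments known to us first construct a likelihood-ratio martingale and apply the inequality of Ville (1939). They then compare a mixture likelihood with the fitted likelihood in one of two ways. *The Laplace route expands around an optimiser.* The source paper uses stationarity of the maximum likelihood estimate, evaluates an off-centre Gaussian integral, and bounds the resulting matrix expression (its Lemmas F.4 and F.5). Clerico et al. (2025) work at a regularised optimiser, through the regret of exponential weights. *The variational route introduces a second distribution* and pays its relative entropy to the prior (Kakade and Ng, 2004; Kakade et al., 2005; Kirschner et al., 2025). For designs fixed in advance, Chardon et al. (2026) instead bound a Shtarkov sum, which gives a different threshold. This leaves a question about the adaptive guarantee.

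*Can the same boundary be justified without a martingale, an optimiser or a variational formula?*

It can. In the coordinates suggested by the boundary, the weighted probability of a vote sequence is a convex function times a fixed even function. Reflection through the origin then bounds its value at the fit by its integral.

Several ingredients are inherited. Averaging likelihoods against a weight and summing over disjoint first-crossing events go back to Wald (1945, 1947) and Robbins (1970). The Gaussian weight and the curvature bound $1/4$ are those of the source paper and of Kakade and Ng (2004), whose argument also removes a linear term by centring. Pairing $z$ with $-z$ is familiar from the proof of Borell's Gaussian shift inequality (see Lifshits, 2012). What we add is a shorter route to the known error bound.

Our contributions are

1. **A short proof of $\delta$-correctness at full strength.** Theorem 3.1 has the source paper's boundary and allows every sampling rule and every complete witness system. It includes the simultaneous guarantee of that paper's Remark F.7. The proof needs no lemma and no cited result.

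2. **An account of the remaining assertions.** Unconditional termination cannot be proved, because it is false. Proposition 3.4 gives a correct version that covers the source paper's algorithm, CERTIFY. Proposition 3.5 refutes its Theorem 3.3. Neither proposition is used for the error bound.

## 2 Problem Formulation

**Votes and transcripts.** The $K$ models have unknown scores $\theta\in E=\{u\in\mathbb R^K:\sum_i u_i=0\}$. Given the past and the selected pair $(i,j)$, model $i$ wins with probability $\sigma(\theta_i-\theta_j)$, where $\sigma(a)=1/(1+e^{-a})$. Record each vote as $x=e_{\rm winner}-e_{\rm loser}$. A *transcript* is a finite sequence $h=(x_1,\dots,x_t)$. Its log-likelihood and design matrix are

$$\ell_h(u)=\sum_{s\le t}\ln\sigma(\langle x_s,u\rangle),\qquad V_h=\sum_{s\le t}x_sx_s^\top .$$

Since $(\ln\sigma)''=-\sigma(1-\sigma)\ge-\tfrac14$, we have

$$\nabla^2\ell_h\succeq-\tfrac14V_h\quad\text{on }\mathbb R^K. \tag{1}$$

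A subscript $t$ refers to the transcript of the first $t$ observed votes.

**Sampling rules.** A rule selects each pair from the earlier votes, possibly at random. Under scores $u\in\mathbb R^K$, the vote stream begins with $h$ with probability

$$p_u(h)=c(h)\,e^{\ell_h(u)}.$$

Here $c(h)$ is the product of the rule's selection probabilities along $h$, and does not depend on $u$. If the rule uses side information, define these selection probabilities by conditioning on the earlier votes under the true law.

**Claims and witnesses.** A claim is a map $\mathrm{ans}$ on $E$. A witness system assigns to each $\vartheta\in E$ a family $\mathcal C(\vartheta)$ of subsets of $E$, called pieces. It is *complete* if every $u$ with $\mathrm{ans}(u)\ne\mathrm{ans}(\vartheta)$ belongs to a piece of $\mathcal C(\vartheta)$. When a maximum likelihood estimate $\hat\theta_t\in E$ exists, a piece $P$ has price

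$$\Lambda_P(t)=\ell_t(\hat\theta_t)-\sup_{u\in P}\ell_t(u).$$

**Definition 2.1** (Stopping rule). *For fixed $\delta\in(0,1)$ and $\lambda>0$, put*

$$\beta_h(v)=\ln\frac1\delta+\frac12\ln\det\Big(I+\frac{V_h}{4\lambda}\Big)+\frac\lambda2\|v\|^2 .$$

*The claim* passes *at time $t$ if $\hat\theta_t$ exists and $\Lambda_P(t)\ge\beta_t(\hat\theta_t)$ for all $P\in\mathcal C(\hat\theta_t)$. The rule reports $\mathrm{ans}(\hat\theta_\tau)$ at the first such time $\tau$.*

This is Definition 3.1 of the source paper. The determinant there is taken on $E$, which gives the same value because $V_h\mathbf 1=0$.

## 3 Certification by Convexity

**Theorem 3.1** ($\delta$-correctness). *For every $\theta$ and every sampling rule, with probability at least $1-\delta$,*

$$\ell_t(v)-\ell_t(\theta)<\beta_t(v)\qquad\text{for all }t\ge1\text{ and all }v\in\mathbb R^K. \tag{2}$$

*On this event no false claim passes at any time, for any answer map and any complete witness system. In particular,*

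$$\mathbb P_\theta\big(\tau<\infty,\ \mathrm{ans}(\hat\theta_\tau)\ne\mathrm{ans}(\theta)\big)\le\delta .$$

*Proof.* If a false claim passes at time $t$, then $\theta$ lies in some piece $P\in\mathcal C(\hat\theta_t)$. Hence $\ell_t(\hat\theta_t)-\ell_t(\theta)\ge\Lambda_P(t)\ge\beta_t(\hat\theta_t)$, and (2) fails. It remains to bound the probability that (2) fails.

*Step 1: first failures are disjoint.* Let $H$ be the countable set of transcripts at which the inequality in (2) fails for the first time. A vote stream begins with at most one member of $H$. So the failure probability is $\sum_{h\in H}p_\theta(h)$, and

$$\sum_{h\in H}p_u(h)\le1\qquad\text{for every }u\in\mathbb R^K. \tag{3}$$

*Step 2: one convex function.* Fix $h\in H$ and a vector $v$ at which the inequality fails. Put

$$\varphi(u)=e^{-\lambda\|u\|^2/2},\qquad B=\Big(I+\frac{V_h}{4\lambda}\Big)^{-1/2},\qquad G(z)=\frac{p_{v+Bz}(h)\,\varphi(v+Bz)}{\varphi(z)} .$$

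Exponentiating $\ell_h(v)-\ell_h(\theta)\ge\beta_h(v)$ gives $p_\theta(h)\le\delta\,G(0)\det B$.

The function $G$ is $c(h)$ times the exponential of $\ell_h(v+Bz)-\frac\lambda2\|v+Bz\|^2+\frac\lambda2\|z\|^2$. By (1), the Hessian of this exponent is at least

$$-B\big(\tfrac14V_h+\lambda I\big)B+\lambda I=0 .$$

Thus $G$ is convex, and $2G(0)\le G(z)+G(-z)$. Integrate against the even function $\varphi$ and substitute $u=v+Bz$:

$$p_\theta(h)\int\varphi\;\le\;\delta\det B\int G(z)\varphi(z)\,dz\;=\;\delta\int p_u(h)\varphi(u)\,du .$$

Sum over $h\in H$, apply (3), and cancel $\int\varphi\in(0,\infty)$. This gives $\sum_{h\in H}p_\theta(h)\le\delta$. ∎

**What has been removed.** Table 1 compares the arguments. Step 1 works with the votes directly, so there is no process whose martingale property must be checked. Step 2 replaces both the expansion at an optimiser and the Gaussian calculation. It also explains the boundary: the determinant is the Jacobian of the substitution, and the ridge term is $-\ln\varphi(v)$.

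*Table 1: What each argument uses beyond the Gaussian weight and the curvature bound (1).*

| Argument | Uniformity in time | Comparison with the fit |
|---|---|---|
| Source paper | Mixture martingale, Ville's inequality | Stationarity, Taylor bound, completed square, matrix inequality |
| Regret route | Sequential likelihood ratio, Ville's inequality | Telescoping identity, regularised optimiser, Bregman integral |
| Variational route | Mixture martingale, Ville's inequality | Variational inequality, Taylor bound, Gaussian relative entropy |
| Theorem 3.1 | Disjoint events | Midpoint convexity, linear substitution |

**Remark 3.2** (Other fits and several attributes). The proof never asks that $v$ maximise anything. Any approximate or regularised fit may therefore replace $\hat\theta_t$ throughout the prices and Definition 2.1, provided the suprema over pieces are not underestimated. Nor does the proof use the form of the vectors $x_s$. Stacking two score vectors in $\mathbb R^{2K}$ covers two-attribute frontiers.

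**Termination.** The main-text statement of the source paper's theorem adds that $\mathbb P_\theta(\tau<\infty)=1$ for every sampling rule and every complete witness system. Its appendix restatement and proof omit this clause, which fails for two separate reasons.

First, consider the top-1 claim for three models, and only ever compare models 1 and 2. Model 3 can be placed first or last at no cost in likelihood, so some piece always has price zero. Second, the system $\mathcal C(\vartheta)=\{E\}$ is complete and has price zero under any sampling rule. Since $\beta_t>0$, both examples have $\tau=\infty$. Conditions are thus needed on both the sampling and the pieces.

**Assumption 3.3** (Separation). *There is $r>0$ such that, whenever $\|\vartheta-\theta\|<r$, every piece of $\mathcal C(\vartheta)$ is at distance at least $r$ from $\theta$.*

The source paper's top-1, top-$k$ and quality–cost covers satisfy this when the gaps defining the claim are strict. Indeed, for $\vartheta$ near $\theta$, each piece reverses one of finitely many strict inequalities satisfied by $\theta$.

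Let $n_{ij}(t)$ count the votes on pair $(i,j)$, with sampling continued indefinitely.

**Proposition 3.4** (Termination). *Suppose that, for a set $\mathcal G$ of pairs connecting all the models, $m_t=\min_{(i,j)\in\mathcal G}n_{ij}(t)$ satisfies $m_t/\ln t\to\infty$ almost surely. Then $\hat\theta_t\to\theta$ almost surely. Under Assumption 3.3, also $\mathbb P_\theta(\tau<\infty)=1$. CERTIFY meets the sampling condition whenever its servable pairs connect all the models and have an unlimited supply of votes.*

The proof is in Appendix A.

**Certification time.** Theorem 3.3 of the source paper asserts that CERTIFY satisfies $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/\ln(1/\delta)\le T^\dagger(\theta)$, for a constant recalled in Appendix B. This statement also needs amendment.

**Proposition 3.5** (The asserted constant can be exceeded). *For the top-1 claim with $\theta=(\varepsilon,0,-\varepsilon)$ and all sufficiently small $\varepsilon>0$, CERTIFY satisfies*

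$$\liminf_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\ln(1/\delta)}\ \ge\ \frac{2130}{221\,\varepsilon^2}\ >\ T^\dagger(\theta).$$

Appendix B shows that averaging gradients starves the comparison between the two challengers. Greedy Frank–Wolfe sampling is known to fail on related nonsmooth objectives (Liu et al., 2025, Example 4). The convergent method of Wang et al. (2021) solves a max–min problem over the nearly active gradients instead of averaging them. The defect concerns speed only, since Theorem 3.1 holds under every sampling rule.

## AI Use Statement

This paper was written by an AI model (Claude). The proofs have not been machine-checked, and none relies on numerical experiments.

## A Termination

This appendix proves Proposition 3.4. Write $q_{ij}(u)=\sigma(u_i-u_j)$, and let $\hat q_{ij}$ be the empirical win frequency at time $t$. With $\mathrm{kl}$ the Bernoulli relative entropy, define

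$$D_t(u)=\sum_{i<j}n_{ij}(t)\,\mathrm{kl}\big(\hat q_{ij},q_{ij}(u)\big),$$

where unsampled pairs contribute zero. Then $D_t(u)+\ell_t(u)$ does not depend on $u$.

### A.1 Step 1: the truth loses little

Realise the votes on each pair as an i.i.d. sequence read in order. After $n$ of its terms, Hoeffding's inequality bounds the probability of $n(\hat q_{ij}-q_{ij}(\theta))^2>\ln n$ by $2n^{-2}$. By Borel–Cantelli, almost surely

$$n_{ij}(t)\big(\hat q_{ij}-q_{ij}(\theta)\big)^2=O(\ln t)\quad\text{for every pair.}$$

Since $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, it follows that $D_t(\theta)=O(\ln t)$.

### A.2 Step 2: distant parameters lose more

Fix $\eta>0$. Because $\mathcal G$ is connected, there is $\gamma>0$ such that every $u\in E$ with $\|u-\theta\|\ge\eta$ has $|q_{ij}(u)-q_{ij}(\theta)|\ge2\gamma$ on some pair of $\mathcal G$. Eventually $|\hat q_{ij}-q_{ij}(\theta)|\le\gamma$ throughout $\mathcal G$. Pinsker's inequality then gives

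$$\inf_{u\in E:\ \|u-\theta\|\ge\eta}D_t(u)\ \ge\ 2\gamma^2m_t .$$

The right side eventually exceeds $D_t(\theta)$. Hence $\hat\theta_t$ exists for large $t$ and lies within $\eta$ of $\theta$. This proves consistency.

Under Assumption 3.3, take $\eta=r$. Every piece eventually has price at least $2\gamma^2m_t-O(\ln t)$. Meanwhile $\beta_t(\hat\theta_t)=O(\ln t)$, because $\operatorname{tr}V_t=2t$ and $\hat\theta_t$ converges. So the rule stops.

### A.3 Step 3: forced exploration suffices

Let there be $m$ servable pairs, and let $b$ be the batch size. CERTIFY sends a batch to a least-sampled pair whenever the smallest count is below $\sqrt t/m$.

Suppose the smallest count at time $t$ is below $\sqrt{t/2}/m$. For large $t$, every batch begun in $[t/2,t]$ was then forced, and went to a pair whose count was below that level. These batches hold at most $\sqrt{t/2}+mb$ votes. They also hold at least $t/2-b$ votes, which is impossible for large $t$. Thus eventually $m_t\ge\sqrt{t/2}/m$. ∎

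## B Sample Complexity: A Counterexample

This appendix proves Proposition 3.5.

**The algorithm.** For each piece $P$, CERTIFY finds the displacement $z$ attaining

$$S_P(N;\hat\theta_t)=\min_{\hat\theta_t+z\in P}\ \frac12\sum_{i<j}n_{ij}\,\sigma'(\hat\theta_{t,i}-\hat\theta_{t,j})(z_i-z_j)^2,\qquad N=(n_{ij}).$$

The piece gives pair $(i,j)$ the score $\frac12\sigma'(\hat\theta_{t,i}-\hat\theta_{t,j})(z_i-z_j)^2$. Unless exploration is forced, the next batch goes to a pair with the largest average score over a nonempty set of near-binding pieces. Our argument does not depend on how that set is chosen, or on what unforced rounds do before $\hat\theta_t$ exists.

**The asserted constant.** Let the allocation $w^\star$ maximise $\min_PS_P(w;\theta)$ over the simplex, with value $\Gamma$. Then

$$T^\dagger(\theta)=\max_P\frac1{\psi_-(\bar\Delta_P)\,S_P(w^\star;\theta)},\qquad \psi_-(x)=\frac{2(e^{-x}+x-1)}{x^2}.$$

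Here $\bar\Delta_P$ is the upper limit in $t$ of $\max_{i,j}|z_i-z_j|$, where now $\hat\theta_t+z$ maximises $\ell_t$ on $P$. The function $\psi_-$ is decreasing, and $\psi_-(x)=1-O(x)$ near zero.

**Notation.** Sampling does not depend on $\delta$, so we use one infinite run for all $\delta$. By Proposition 3.4, $\hat\theta_t\to\theta$ almost surely, and we work on this event. Eventually the pieces are $P_j=\{u_j\ge u_1\}$ for $j=2,3$. The fitted gaps $g_j=\hat\theta_{t,1}-\hat\theta_{t,j}$ tend to $\varepsilon$ and $2\varepsilon$. Put

$$n=n_{23},\quad X=n_{12}+n,\quad Y=n_{13}+n,\quad M=\max\{X,4Y\},\quad s=n/M .$$

Then $t=X+Y-n\le5M/4$.

### B.1 Step 1: the challengers are compared too rarely

We show that $\limsup_t s\le1/15$. Let $\alpha_2=n/Y$ and $\alpha_3=n/X$, both in $[0,1]$.

If all curvatures were $1/4$, the minimising displacements would be $g_2(0,1,\alpha_2)$ and $g_3(0,\alpha_3,1)$, up to a shift. Eventually the curvatures are $\frac14(1+O(\varepsilon^2))$, which changes these ratios by a factor $1+O(\varepsilon^2)$, uniformly in the counts. For large $t$ the scores, in units of $\varepsilon^2/8$ and up to $O(\varepsilon^2)$, are therefore:

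| | pair $(1,2)$ | pair $(1,3)$ | pair $(2,3)$ |
|---|---|---|---|
| $P_2$ | $1$ | $\alpha_2^2$ | $(1-\alpha_2)^2$ |
| $P_3$ | $4\alpha_3^2$ | $4$ | $4(1-\alpha_3)^2$ |

Suppose $s\ge1/15$, so that $\alpha_2\ge4/15$ and $\alpha_3\ge1/15$. Pair $(2,3)$ loses under each possible set of pieces:

- For $P_2$ alone, $(1-\alpha_2)^2\le121/225<1$.
- For $P_3$ alone, $4(1-\alpha_3)^2\le784/225<4$.
- For both, its total is at most $905/225$, while pair $(1,3)$ has total $4+\alpha_2^2\ge916/225$.

For small $\varepsilon$ these margins absorb the errors. Forced exploration does not select $(2,3)$ either, because $n\ge4t/75>\sqrt t/3$ for large $t$.

Thus a late batch goes to $(2,3)$ only when $s<1/15$, and then raises $s$ by at most $b/M=O(1/t)$. Other batches cannot raise $s$. Nor can $s$ remain at least $1/15$ forever, since $n$ would be frozen while $M\to\infty$. The claim follows.

### B.2 Step 2: a lower bound on the stopping time

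By (1) and $\nabla\ell_t(\hat\theta_t)=0$, we have $\ell_t(\hat\theta_t)-\ell_t(\hat\theta_t+z)\le\frac18z^\top V_tz$. Inserting $g_2(0,1,\alpha_2)$ and $g_3(0,\alpha_3,1)$ gives

$$\Lambda_{P_2}\le\frac{g_2^2(XY-n^2)}{8Y},\qquad \Lambda_{P_3}\le\frac{g_3^2(XY-n^2)}{8X}.$$

The ratio $(XY-n^2)/(X+Y-n)$ increases in $X$, since its derivative has numerator $Y^2-nY+n^2>0$. By symmetry it also increases in $Y$. Using $X\le M$ and $Y\le M/4$,

$$\frac{\min_P\Lambda_P(t)}t\le(1+o(1))\frac{\varepsilon^2}2\cdot\frac{XY-n^2}{M(X+Y-n)}\le(1+o(1))\frac{\varepsilon^2}2f(s),\qquad f(s)=\frac{1-4s^2}{5-4s}.$$

The derivative of $f$ has numerator $4-40s+16s^2$, so $f$ increases on $[0,1/10]$. Since $f(1/15)=221/1065$, Step 1 yields

$$\limsup_{t\to\infty}\frac{\min_P\Lambda_P(t)}t\le\frac{221\,\varepsilon^2}{2130}.$$

Stopping requires $\min_P\Lambda_P\ge\ln(1/\delta)$. Prices at each fixed time are finite, so $\tau_\delta\to\infty$ as $\delta\to0$. Therefore $\liminf_{\delta\to0}\tau_\delta/\ln(1/\delta)\ge2130/(221\varepsilon^2)$ almost surely. Fatou's lemma gives the same bound in expectation.

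### B.3 Step 3: the asserted constant is smaller

Under the allocation $(w_{12},w_{13},w_{23})=(18,3,2)/23$, both quadratic prices equal $\frac{12}{115}\varepsilon^2(1+O(\varepsilon^2))$. Hence $\Gamma\ge\frac{12}{115}\varepsilon^2(1-O(\varepsilon^2))$.

Let $u$ maximise $\ell_t$ on $P_j$, and let $k$ be the other challenger. Since $\hat\theta_t\notin P_j$, we have $u_j=u_1$. The $k$th partial derivative of $\ell_t$ vanishes at both $u$ and $\hat\theta_t$, so

$$(n_{1k}+n)\,\sigma(u_k-u_1)=n_{1k}\,\sigma(\hat\theta_{t,k}-\hat\theta_{t,1})+n\,\sigma(\hat\theta_{t,k}-\hat\theta_{t,j}).$$

Thus $u_k-u_1$ lies between two fitted differences. The range of the coordinates of $u$ is then at most that of $\hat\theta_t$, which tends to $2\varepsilon$. So $\bar\Delta_{P_j}\le4\varepsilon$, and

$$T^\dagger(\theta)\le\frac1{\psi_-(4\varepsilon)\,\Gamma}\le\frac{115/12+O(\varepsilon)}{\varepsilon^2}.$$

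Finally, $115/12<9.59<9.63<2130/221$, which proves the proposition for small $\varepsilon$. ∎
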